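\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A short proof of the central limit theorem for
self-normalized importance sampling via estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expectation under an unnormalized density can be estimated by
solving an equation that balances two importance sampling averages.
Owen introduced this estimate and showed that it is asymptotically
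normal, with a variance that good samplers can drive toward zero.
His proof goes through consistency, an integral expansion of the
estimating function, and a weighted Glivenko--Cantelli theorem for
its derivative. This note gives a proof that needs none of those
steps. We look at the sign of the estimating function at one nonrandom
point, where the ordinary central limit theorem and a one line bound
give its limiting distribution. No assumption is added. In particular,
the importance weights may have infinite variance. The assumption that
the solution is unique turns out to be unnecessary.
\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) estimates
$\mu_0=\e_p(f(\bsx))$ when the density $p$ is known only up to a
constant factor. Unless $f$ is constant under $p$, its asymptotic
variance has a positive lower bound that no sampler can beat.
\cite{owen:2025} gets around this bound by combining the estimating
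equation of \cite{fiel:1954} with the positivisation of
\cite{owen:zhou:2000}. One sampler estimates the positive part of
$f-\mu$, another estimates the negative part, and the estimate
$\hat\mu$ is the value of $\mu$ at which the two agree. He calls the
method EE-SNIS. His main result is a central limit theorem (CLT) for
$\hat\mu$.

Two features keep that theorem from being routine. The estimating
function has a kink at each sampled value of $f$. Also, its variance
is assumed finite only at $\mu_0$, and it can be infinite at every
other $\mu$. The original proof expresses $\hat\mu-\mu_0$ through the
average slope of the estimating function between $\mu_0$ and
$\hat\mu$. That interval is random, so the proof must show that it
shrinks and must then control the slope uniformly.

This note avoids the random interval. The estimating function is
monotone, so its sign at $\mu_0+t/\sqrt n$ tells us on which side of
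that point $\hat\mu$ lies. This device is classical; see
\cite{hube:1964}. It is usually paired with second moments near
$\mu_0$, which we do not have. For EE-SNIS, first moments are enough.
The change in the estimating function from $\mu_0$ to
$\mu_0+t/\sqrt n$, scaled by $\sqrt n$, has mean exactly $-t$, and each
of its summands is at most $|t|$ times an importance weight in absolute
value. Importance weights are always integrable, so the scaled change
converges to $-t$.

Section~\ref{sec:notation} defines the estimate and settles a point
about the scale of its variance. Section~\ref{sec:properties} has the
whole proof. The only limit theorems it uses are the CLT for IID
random variables, Slutsky's theorem and dominated convergence.
Section~\ref{sec:others} credits the ingredients, compares the proof to
earlier arguments, and gives an example to which the standard theorems
on monotone estimating equations do not apply.
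Section~\ref{sec:conclusions} is a brief summary.

\section{Notation}\label{sec:notation}

Let $p$ be a probability density function on $\real^d$, let $f$ be
real-valued with $\e_p(|f(\bsx)|)<\infty$, and put
$\mu_0=\e_p(f(\bsx))$. We are able to evaluate $p_u=c_p\,p$, where
$c_p\in(0,\infty)$ is unknown. We write $y_+=\max(y,0)$ and
$y_-=\max(-y,0)$. A statement containing $\pm$ is to be read once for
each sign.

\subsection{The estimating equation}

There are two independent samples. The points $\bsx_{i\pm}$ for
$i=1,\dots,n_\pm$ are IID from a density $q_\pm$, where the sample
sizes $n_\pm\ge1$ depend on an index $n$. The support condition is
that, for some $\eta>0$,
\begin{align}\label{eq:support}
(f(\bsx)-\mu)_\pm\,p(\bsx)>0\ \implies\ q_\pm(\bsx)>0,
\qquad\text{for all $\mu$ with $|\mu-\mu_0|<\eta$.}
\end{align}
The importance weight $w_\pm$ equals $p/q_\pm$ where $q_\pm>0$ and is
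zero elsewhere. With
$\psi_\pm(\bsx,\mu)=(f(\bsx)-\mu)_\pm\,w_\pm(\bsx)$, the estimating
function is
\begin{align}\label{eq:psin}
\Psi_n(\mu)=\frac1{n_+}\sum_{i=1}^{n_+}\psi_+(\bsx_{i+},\mu)
-\frac1{n_-}\sum_{i=1}^{n_-}\psi_-(\bsx_{i-},\mu).
\end{align}
The EE-SNIS estimate $\hat\mu$ is a zero of $\Psi_n$. If there is more
than one, then any measurable choice will do. To compute $\hat\mu$ one
uses $p_u$ in place of $p$. That multiplies $\Psi_n$ by $c_p$ and does
not move its zeros.

\subsection{The scale of the variance}

For a limiting sampling fraction $\theta\in(0,1)$, define
\begin{align}\label{eq:sigma}
\sigma^2_\pm=\var_{q_\pm}\bigl(\psi_\pm(\bsx,\mu_0)\bigr)
\quad\text{and}\quad
\sigma_0^2=\frac{\sigma_+^2}{\theta}+\frac{\sigma_-^2}{1-\theta}.
\end{align}
These variances use the normalized density $p$. Equation~(12) of
\cite{owen:2025} is printed with $p_u$, which gives
$c_p^2\sigma_\pm^2$ in our notation. The proof of his Theorem~1 uses
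the scale in~\eqref{eq:sigma}, and the theorem has to be read that
way, because $\hat\mu$ does not depend on $c_p$. The two versions
agree when $c_p=1$, and one is finite exactly when the other is.

\section{Properties of $\hat\mu$}\label{sec:properties}

\subsection{Existence, monotonicity and the mean}

We first collect what can be read off from the definitions.

\begin{proposition}\label{prop:basic}
The function $\Psi_n$ has a zero. For any zero $\hat\mu$ and any
$\mu\in\real$,
\begin{align}\label{eq:sign}
\Psi_n(\mu)<0\ \implies\ \hat\mu\le\mu\ \implies\ \Psi_n(\mu)\le0.
\end{align}
Under~\eqref{eq:support},
\begin{align}\label{eq:mean}
\e(\Psi_n(\mu))=\mu_0-\mu\quad\text{for $|\mu-\mu_0|<\eta$.}
\end{align}
\end{proposition}
\begin{proof}
The function $\Psi_n$ is continuous, nonnegative at the smallest
sampled value of $f$ and nonpositive at the largest, so it has a zero.
It is nonincreasing, which gives~\eqref{eq:sign}.
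By~\eqref{eq:support}, the two averages in~\eqref{eq:psin} have means
$\e_p((f(\bsx)-\mu)_\pm)$, and their difference is $\mu_0-\mu$.
\end{proof}

\subsection{Central limit theorem}

The next result contains Theorem~1 of \cite{owen:2025}. That theorem
also assumes that the zero is eventually unique, that $n_\pm$ are
nondecreasing in $n$, and that $0<\var_p(f(\bsx))<\infty$. We do not
use those conditions.

\begin{theorem}\label{thm:clt}
Let~\eqref{eq:support} hold, let $\sigma_\pm^2<\infty$, and let
$n_+/n\to\theta$ and $n_-/n\to1-\theta$ with $0<\theta<1$. Then
$$
\sqrt n(\hat\mu-\mu_0)\tod Z\sim\dnorm(0,\sigma_0^2).
$$
In particular, if $\sigma_0>0$ then
$\Pr(\sqrt n(\hat\mu-\mu_0)/\sigma_0\le t)\to\Phi(t)$ for every
$t\in\real$, with $\Phi$ the standard normal distribution function.
\end{theorem}
\begin{proof}
Fix $t\in\real$, put $\mu_n=\mu_0+t/\sqrt n$, and take $n$ large enough
that $|\mu_n-\mu_0|<\eta$. Let $\bar U_\pm$ be the average of the
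$n_\pm$ IID variables
$$
U_{i\pm}=\sqrt n\,\bigl(\psi_\pm(\bsx_{i\pm},\mu_n)
-\psi_\pm(\bsx_{i\pm},\mu_0)\bigr),
$$
so that
\begin{align}\label{eq:split}
\sqrt n\,\Psi_n(\mu_n)=\sqrt n\,\Psi_n(\mu_0)+(\bar U_+-\bar U_-).
\end{align}
By~\eqref{eq:mean}, the two terms on the right have means $0$ and $-t$.
The first converges in distribution to $Z$, by the ordinary CLT applied
to each of the two independent samples.

For the second term, $|U_{i\pm}|\le|t|\,w_\pm(\bsx_{i\pm})$ because
$y\mapsto y_\pm$ is $1$-Lipschitz. Split $\bar U_\pm$ into the
contributions from points with $w_\pm\le n^{1/4}$ and from points with
$w_\pm>n^{1/4}$. The mean absolute deviation of the former is at most
its standard deviation, and that of the latter is at most twice its
mean absolute value. Hence
\begin{align}\label{eq:bound}
\e\bigl(|\bar U_\pm-\e(\bar U_\pm)|\bigr)
\le\frac{|t|\,n^{1/4}}{\sqrt{n_\pm}}
+2|t|\,\e_{q_\pm}\bigl(w_\pm1_{w_\pm>n^{1/4}}\bigr)\to0,
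\end{align}
by dominated convergence, since $\e_{q_\pm}(w_\pm)\le\int p=1$.
Therefore $\bar U_+-\bar U_-\to-t$ in probability, and Slutsky's
theorem gives $\sqrt n\,\Psi_n(\mu_n)\tod Z-t$.

Finally, by~\eqref{eq:sign},
$$
\Pr\bigl(\Psi_n(\mu_n)<0\bigr)
\le\Pr\bigl(\sqrt n(\hat\mu-\mu_0)\le t\bigr)
\le\Pr\bigl(\Psi_n(\mu_n)\le0\bigr).
$$
Both bounds converge to $\Pr(Z\le t)$ at every $t$ with $\Pr(Z=t)=0$.
\end{proof}

Consistency of $\hat\mu$ under these conditions now comes as a
consequence of the theorem.

\subsection{Coupled samples}

The bound~\eqref{eq:bound} involves one sample at a time. Independence
between the samples was used only to find the limit of
$\sqrt n\,\Psi_n(\mu_0)$. Suppose instead that $n_+=n_-=n$ and that the
pairs $(\bsx_{i+},\bsx_{i-})$ are IID with marginal densities $q_\pm$,
as in the couplings of \cite{bran:elvi:2024}. Then $\Psi_n(\mu_0)$ is a
single IID average, and the same proof shows that
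$\sqrt n(\hat\mu-\mu_0)$ has a normal limit with mean zero and variance
$$
\sigma_+^2+\sigma_-^2
-2\cov\bigl(\psi_+(\bsx_{1+},\mu_0),\psi_-(\bsx_{1-},\mu_0)\bigr).
$$
This proves the variance formula for coupled samples that
\cite{owen:2025} proposes after his theorem.

\section{Other proofs of asymptotic normality}\label{sec:others}

The only earlier proof of the EE-SNIS theorem that we know of is the
one in \cite{owen:2025}. It starts with a pointwise law of large
numbers and deduces consistency. It then writes $\hat\mu-\mu_0$ as a
ratio whose denominator is an integral of the almost everywhere
derivative of $\Psi_n$. A uniform law of large numbers for that
derivative is proved by truncating the weights and then passing from a
finite grid to an interval. We keep the CLT at $\mu_0$ and the
truncation, which we need at only one point. The consistency argument,
the derivative, the integral expansion and the grid are all gone. A
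grid argument also needs extra care when the distribution of $f(\bsx)$
has atoms, while \eqref{eq:bound} is unaffected by them.

The ingredients of our proof are old. The truncation
in~\eqref{eq:bound} is the one in the textbook proof of the weak law of
large numbers \citep[Chapter~X]{fell:1968}. \cite{hube:1964} used the
inversion~\eqref{eq:sign} for M-estimates of location. He assumed a
finite second moment near the true parameter and verified Lindeberg's
condition. The argument closest to ours is in
\citet[Section~2]{ferg:2025}, for minimizers of convex U-processes. It
has the inversion and also the decomposition~\eqref{eq:split}. It then
shows that the variance of the increment vanishes, using a condition
(A4) that increments on both sides of the true parameter are square
integrable. We replace that step by~\eqref{eq:bound}, which requires no
moment assumption on the weights.

There are two other standard routes. Theorem~5.21 of \cite{vand:1998}
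handles Lipschitz estimating functions by empirical process methods. It
requires consistency and a square integrable Lipschitz constant.
Alternatively, $\hat\mu$ minimizes a convex function with summands
$(f-\mu)_\pm^2w_\pm/(2n_\pm)$, so one might turn to Theorems~2.1
and~2.2 of \cite{hjor:poll:2011}. Those rest on a uniform convergence
lemma for convex functions and a lemma on nearness of minimizers. They
require a finite variance for the remainder in a linear expansion of
the summands. Table~\ref{tab:proofs} lists these approaches.

\begin{table}
\centering\small
\begin{tabular}{lll}
\toprule
Argument & Steps besides a CLT & Finite variance\\
\midrule
Owen & consistency, expansion, truncation, grid & at $\mu_0$\\
van der Vaart & consistency, empirical processes & near $\mu_0$\\
Hjort--Pollard & two convexity lemmas, variance bound & near $\mu_0$\\
Huber & inversion, Lindeberg's condition & near $\mu_0$\\
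Ferger & inversion, variance bound & near $\mu_0$\\
Theorem~\ref{thm:clt} & inversion, truncation & at $\mu_0$\\
\bottomrule
\end{tabular}
\caption{\label{tab:proofs}
Six routes to asymptotic normality, with the main steps of each and
the parameter values at which it needs a finite variance. Only the
first and last cover the EE-SNIS theorem in full.}
\end{table}

The extra moment conditions can fail for just the kind of sampler that
EE-SNIS calls for. Take $p(x)=1/2$ on $0<|x|<1$ and $f(x)=x$, so that
$\mu_0=0$. The densities giving $\sigma_\pm=0$ are $2x_\pm$ on this
set. To satisfy~\eqref{eq:support} we mix each with a little of the
other, taking
$$
q_\pm(x)=2(1-\epsilon)x_\pm+2\epsilon\,x_\mp,\qquad 0<|x|<1,
$$
for some $\epsilon\in(0,1)$. Under $q_\pm$, the variable
$\psi_\pm(x,0)$ equals $1/(4(1-\epsilon))$ with probability
$1-\epsilon$ and is zero otherwise. So
$\sigma_\pm^2=\epsilon/(16(1-\epsilon))$, which tends to zero with
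$\epsilon$, and Theorem~\ref{thm:clt} applies. However, for every
$\mu<0$,
$$
\e_{q_+}\bigl(\psi_+(x,\mu)^2\bigr)
\ge\mu^2\,\e_{q_+}\bigl(w_+^2\,1_{x>0}\bigr)
=\frac{\mu^2}{8(1-\epsilon)}\int_0^1\frac{\rd x}{x}=\infty,
$$
and by symmetry $\psi_-(x,\mu)$ has infinite variance for every
$\mu>0$. Thus $\var(\Psi_n(\mu))=\infty$ for all $\mu\ne\mu_0$, and the
moment conditions of Huber, Ferger and van der Vaart all fail. So does
that of Hjort and Pollard, because the remainder in the linear
expansion of $(x-\mu)_+^2w_+(x)/2$ is $\mu^2w_+(x)/2$ when $\mu<0<x$.

\section{Conclusions}\label{sec:conclusions}

The CLT for EE-SNIS follows from the ordinary CLT at $\mu_0$ and three
facts about the estimating function. It is monotone, its mean is
exactly $\mu_0-\mu$ near $\mu_0$, and its summands are Lipschitz in
$\mu$ with the importance weights as constants. The result concerns
fixed samplers $q_\pm$ and convergence in distribution. Like the
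original theorem, it makes no claim about adaptively chosen samplers
or about the limit of $n\var(\hat\mu)$.

\end{document}
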